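# Optimal Liquidation under Partial Information May Have No Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colaneri, Eksi, Frey and Szölgyenyi characterized the value of a liquidation problem in which the bid price is a pure jump process driven by a hidden Markov chain and by the selling rate. We ask whether this value is attained. We work in their two-tick model, with power-law temporary impact, linear permanent impact and constant coefficients, and we let the positive liquidity parameter depend on the hidden state. Fix any generator, any prior with full support and any impact exponent. We prove that an optimal strategy exists for all choices of the remaining data if and only if the liquidity parameter is the same in all states. In every other case we construct data for which the supremum is not attained. For these data, bounding the total variation of the selling rate on the first half of the horizon by $N$ causes a loss of exact order $N^{-2}$. In the examples the trader reduces a large position and the rest is valued at maturity. The cause of the failure is informational: short bursts of selling reveal more about liquidity than steady selling of the same volume.

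## 1 Introduction

A basic lesson of the execution literature since Almgren and Chriss [1] is that strictly convex trading costs make it optimal to trade smoothly. The same convexity usually delivers an optimal strategy, because averaging an oscillating selling rate lowers its cost. When the market regime is hidden, however, the selling rate also determines what the trader learns from prices. Averaging may then destroy information.

Colaneri, Eksi, Frey and Szölgyenyi [9] introduced a model in which this question can be posed precisely. The bid price moves by ticks, whose intensities depend on an unobserved Markov chain and on the selling rate. They show that the value function is continuous, that it solves a Bellman equation, and that it is the unique continuous viscosity solution of an HJB equation. They do not assert that an optimal strategy exists, and they leave open the optimality properties of the candidate strategy obtained from their numerical scheme. In their main example, selling at rate $\nu$ multiplies the intensity of down-ticks by $1+a\nu$. They suggest letting the liquidity parameter $a$ depend on the hidden state [9, Example 2.3].

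We show that this extension marks the exact limit of a general existence theorem for that example. If $a$ is common to all states, an optimal strategy exists by a standard argument. If the positive parameters $a_1,\dots,a_K$ are not all equal, then for every generator, every prior with full support and every exponent of the temporary impact, the other data can be chosen so that no optimal strategy exists. For these data we also determine the cost of regularity. Restricting the selling rate to total variation at most $N$ on $[0,T/2]$ loses an amount between $cN^{-2}$ and $CN^{-2}$. In the examples most of the inventory is retained and valued at maturity; this and other restrictions are discussed in Section 6.

The mechanism is as follows. A down-tick during slow selling is probably background noise, whereas a down-tick during fast selling is evidence of high impact. The trader therefore wants to sell each share at a high rate. She also has a preferred time for selling each share, and these times are spread over an interval. Ever shorter and more frequent bursts come ever closer to meeting both aims, but no strategy meets them exactly. The main difficulty in the proof is that the value after a tick is neither explicit nor known to be smooth. We use its convexity in the filter to compare the problem with a deterministic one, in which the volume sold is the independent variable.

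We next review related work. Chattering and relaxed controls are classical [16]. For piecewise deterministic processes, existence is generally proved among relaxed controls, and among ordinary controls under additional convexity; see Davis [12] and Bäuerle and Rieder [3, Section 8.2]. The closest work is that of Bäuerle and Lange [2]. They observe that the action used at a jump time enters the filter, which obstructs the usual compactness argument [2, Remark 5.7], and they obtain optimal relaxed policies for a regularized filter. Our examples show that this dependence can rule out ordinary optimal strategies even with affine intensities and strictly convex costs. We know of no earlier example of this kind.

For Brownian observations, Beneš, Karatzas and Rishel [4] and Dalang and Shiryaev [11] found problems without an optimal control in the strong formulation. In both cases an optimal control exists in a weak formulation, whereas in our examples additional randomness does not help. More recent work gives $\varepsilon$-optimal controls [8] or verification theorems [10]. In execution models with hidden regimes, optimal strategies have been obtained for a latent drift [6] and for impulse trading with fixed costs [7].

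Three ideas used below have earlier sources. The low marginal value of a small amount of information goes back to Radner and Stiglitz [15]. News that sends the belief into a stopping region is familiar from Poisson bandits [14]. Our change of variable is in the spirit of Goh's transformation [13].

Section 2 describes the model and states the main theorem. Section 3 treats a common liquidity parameter. Section 4 constructs the examples, and Section 5 proves non-existence and the two-sided bound. Section 6 discusses consequences. Two proofs are given in the appendix.

## 2 The Model

### 2.1 The liquidation problem

Let $Y$ be a Markov chain with states $e_1,\dots,e_K$, generator $Q$ and initial law $\pi_0$. The bid price $S$ starts at $1$. It is multiplied by $1+\theta$ at an *up-tick* and by $1-\theta$ at a *down-tick*, where $0<\theta<1$, and it has no common jumps with $Y$. In state $e_i$ and at selling rate $\nu$, the two intensities are

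$$c_i^{\rm up}\qquad\text{and}\qquad c_i^{\rm down}(1+a_i\nu).$$

All constants $c_i^{\rm up},c_i^{\rm down},a_i$ are positive. As in [9, Lemma 3.1], the model is constructed by a change of measure from a reference probability, under which the ticks form Poisson processes independent of $Y$.

The temporary impact is $f(\nu)=c_f\nu^\varsigma$ with $c_f,\varsigma>0$. The revenue rate $g(\nu)=\nu(1-f(\nu))$ is strictly concave and is largest at
$$\nu^{\max}=((1+\varsigma)c_f)^{-1/\varsigma}.$$
Note that $f<1$ on $[0,\nu^{\max}]$.

A *strategy* $\boldsymbol\nu$ is a $[0,\nu^{\max}]$-valued process, predictable for the filtration of $S$, whose inventory $W_t=w_0-\int_0^t\nu_u\,du$ stays nonnegative. Its reward is

$$J(\boldsymbol\nu)=\mathbb E\Big(\int_0^Te^{-\rho t}S_t\,g(\nu_t)\,dt+e^{-\rho T}S_T\,h(W_T)\Big).$$

Here $\rho\ge0$, and $h$ is increasing, continuous and concave on $[0,w_0]$, with $h(0)=0$ and $h(w)\le w$. We write $J^*=\sup J(\boldsymbol\nu)$.

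### 2.2 The Bellman equation

Beliefs are row vectors, and $|p|=p\mathbf 1$ for $p\in\mathbb R_+^K$. Let $a$ be the column vector $(a_i)$, and set
$$A=\operatorname{diag}(a_i),\qquad \Lambda^+=\operatorname{diag}(c_i^{\rm up}),\qquad \Lambda^-=\operatorname{diag}(c_i^{\rm down}).$$
The filter $\pi_t$ is the conditional law of $Y_t$ given the past prices. At an up-tick it is multiplied by $\Lambda^+$ and renormalized. At a down-tick the multiplier is $\Lambda^-(I+\nu_tA)$.

Let $U(t,w,\pi)$ be the value at time $t$ with price $1$, inventory $w$ and belief $\pi$. Extend it to $p\in\mathbb R_+^K$ by positive homogeneity. The reward of a fixed strategy is linear in the initial belief, so $U$ is convex in $p$.

A *schedule* starting from $(t,w,p)$ is a Borel function $\alpha:[t,T]\to[0,\nu^{\max}]$ with $\int_t^T\alpha_u\,du\le w$. It generates the flow

$$\dot w_u=-\alpha_u,\qquad \dot p_u=p_u\big(Q-\rho I-\Lambda^+-\Lambda^-(I+\alpha_uA)\big).\tag{2.1}$$

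Thus $p_u/|p_u|$ is the filter when no tick has occurred. Define

$$r(u,w,p,\nu)=g(\nu)|p|+(1+\theta)U(u,w,p\Lambda^+)+(1-\theta)U\big(u,w,p\Lambda^-(I+\nu A)\big),\tag{2.2}$$

$$\mathcal L(t,w,p;\alpha)=\int_t^Tr(u,w_u,p_u,\alpha_u)\,du+h(w_T)|p_T|.$$

We use the following result, written here in unnormalized form. Its hypotheses hold because the two intensities are positive and continuous in $\nu$.

**Proposition 2.1** ([9, Theorem 4.10]). *The function $U$ is continuous, and $U(t,w,p)=\sup_\alpha\mathcal L(t,w,p;\alpha)$.*

Up to the first tick, a strategy $\boldsymbol\nu$ follows a deterministic schedule $\alpha$, which we call its *initial schedule*. Conditioning on the first tick gives

$$J^*-J(\boldsymbol\nu)\ \ge\ \Delta(\alpha):=J^*-\mathcal L(0,w_0,\pi_0;\alpha)\ \ge\ 0.\tag{2.3}$$

### 2.3 The main result

Let $J_N^*$ be the supremum of $J$ over strategies whose paths almost surely have total variation at most $N$ on $[0,T/2]$.

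**Theorem 2.2.** *Fix a generator $Q$, a prior $\pi_0$ with positive entries, an exponent $\varsigma>0$ and liquidity parameters $a_1,\dots,a_K>0$.*

1. *If $a_1=\dots=a_K$, an optimal strategy exists for every choice of the remaining data $(c^{\rm up},c^{\rm down},\theta,c_f,\rho,T,w_0,h)$.*
2. *Otherwise the remaining data can be chosen so that no optimal strategy exists and, for some constants $0<c\le C$,*
$$cN^{-2}\le J^*-J_N^*\le CN^{-2}\qquad\text{for all }N\ge1.$$

The last term of (2.2) separates the two cases. It is affine in $\nu$ when $A$ is a multiple of the identity. In general it is only convex, and it competes with the concavity of $g$.

## 3 A Common Liquidity Parameter

The following argument is standard; compare [3, Section 8.2].

*Proof of Theorem 2.2(1).* By homogeneity of $U$ we have $r=g(\nu)|p|+r_0+\nu r_1$, where $r_0,r_1$ are continuous functions of $(u,w,p)$.

With the weak $L^2$ topology, the measurable functions $[0,T]\to[0,\nu^{\max}]$ form a compact metrizable space. The constraint $\int_t^T\alpha_u\,du\le w$ is closed. Since (2.1) is affine in $\alpha$, convergence of $(t,w,\pi,\alpha)$ implies uniform convergence of the flows. For a fixed path $p$, the functional $\alpha\mapsto\int g(\alpha_u)|p_u|\,du$ is concave and norm continuous, hence weakly upper semicontinuous. It follows that $\mathcal L$ is jointly upper semicontinuous.

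An upper semicontinuous function on a closed subset of the product of a metrizable space and a compact metrizable space has a Borel maximizer in the second variable [5, Proposition 7.33]. Use such a maximizer at time $0$ and after each tick. Iterating Proposition 2.1 shows that $J^*$ equals the expected reward collected before the $n$-th tick time $T_n$, plus a remainder of at most $C(1+\theta)^n\,\mathbb P(T_n\le T)$. The intensities are bounded, so the number of ticks is dominated by a Poisson variable and the remainder tends to zero. ∎

## 4 Counterexample I: Construction and Reduction

From now on the $a_i$ are not all equal. Changing the units of time and inventory multiplies $Q$ and $a$ by two arbitrary positive constants and preserves the form of the model. We may therefore keep $a$ fixed and make $Q$ as small as we wish.

### 4.1 The preferred selling times

Set $\lambda_i=1+a_i$ and choose

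$$c_i^{\rm down}=1,\qquad c_i^{\rm up}=\lambda_i .$$

Then $\Lambda^+=I+A$, so an up-tick carries the same information as a down-tick at selling rate $1$. Let
$$\bar\lambda=\sum_i\pi_0^i\lambda_i,\qquad \pi^+=\pi_0\Lambda^+/\bar\lambda,\qquad a^+=\pi^+a,\qquad \omega=\frac1{2a^+}.$$
Since $a$ is not constant, $a^+>\pi_0a$. For parameters $\rho,T,h_0$ define

$$\Phi(t,x)=\sum_i\pi_0^i\,e^{-\lambda_it}\Big(e^{-\rho t}-e^{-\rho T}(h_0+x+\omega a_i)\Big).\tag{4.1}$$

To leading order, this will be the gain from selling share number $x$ at time $t$ unless an up-tick has occurred.

**Lemma 4.1.** *One can fix $\rho>0$ so that for all small $T>0$ there is $h_0\in(0,1)$ with the following properties, where $\bar x=1-h_0$.*

1. *$h_0\to\frac12+\rho/\bar\lambda$ as $T\to0$.*
2. *$\Phi_x<0$, $\Phi_{tx}>0$ and $\Phi_{tt}<0$ on $[0,T]\times[0,\bar x]$.*
3. *The maximizer $t^\circ(x)$ of $\Phi(\cdot,x)$ on $[0,T]$ is nondecreasing. For some $x^*\in(0,\bar x)$, it increases smoothly on $[0,x^*]$ from $T/4$ to $T$, with positive derivative. Moreover $\Phi>0$ on $[0,T]\times[0,x^*]$.*

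*Proof.* Formula (4.1) gives $\Phi_x<0$, $\Phi_{tx}>0$ and $\Phi_{ttx}<0$ everywhere. At $\rho=T=t=x=0$ and $h_0=\frac12$, the bracket in (4.1) equals $\omega(a^+-a_i)$. Hence at this point
$$\Phi=\omega(a^+-\pi_0a)>0,\qquad \Phi_{tt}=-\omega\bar\lambda\operatorname{Var}_{\pi^+}(a)<0 .$$
For general $\rho,h_0$ and $T=t=x=0$ we have $\Phi_t=\bar\lambda(h_0-\frac12)-\rho$. Fix $\rho\in(0,\bar\lambda/2)$ so small that the two strict inequalities persist with $h_0=\frac12+\rho/\bar\lambda$.

For $T>0$, define $h_0$ by the linear equation $\Phi_t(T/4,0)=0$. This gives (1). Property (2) follows for small $T$ by continuity and $\Phi_{ttx}<0$.

For $t\in[T/4,T]$, the equation $\Phi_t(t,x)=0$ is linear in $x$. Its solution vanishes at $t=T/4$, is of order $O(T)$, and has derivative $-\Phi_{tt}/\Phi_{tx}>0$. Let $x^*$ be its value at $t=T$. For larger $x$ we have $t^\circ(x)=T$. Since $x^*=O(T)$, positivity of $\Phi$ follows by continuity. ∎

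Define $x_1<x_2<x_3$ by
$$t^\circ(x_1)=\tfrac38T,\qquad t^\circ(x_2)=\tfrac58T,\qquad t^\circ(x_3)=\tfrac78T.$$
Set
$$\Phi^*(x)=\max\{0,\Phi(t^\circ(x),x)\},\qquad \Pi(x)=\int_x^{\bar x}\Phi^*(x')\,dx',\qquad \kappa=\tfrac12\Pi(x_3)>0,\qquad \eta=2^{-\varsigma-4}\kappa .$$

### 4.2 The remaining data

Let $\varepsilon>0$ be small, and let all entries of $Q$ be at most $\varepsilon$ in absolute value. Put

$$c_f=\eta\varepsilon,\qquad \theta=\frac{\varepsilon}{1+\nu^{\max}T},\qquad \bar w=\frac\omega\theta,\qquad w_0=\bar w+\varepsilon\bar x,\qquad h(w)=w-\frac{\big((w-\bar w)^+\big)^2}{2\varepsilon}.$$

The terminal position is thus marked to market, with a quadratic penalty on the excess over the target $\bar w$. The function $h$ satisfies the standing assumptions, and $h'(w_0-\varepsilon x)=h_0+x$ for $0\le x\le\bar x$.

We consider only pairs $(t,w)$ with $w\ge w_0-\nu^{\max}t$. For these, $\theta h(w)=\omega+O(\varepsilon)$, and the inventory constraint never binds. Also $\nu^{\max}\to\infty$ as $\varepsilon\to0$.

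The parameters are chosen in the order $\rho$, $T$, $\varepsilon$, each sufficiently small. Until Section 5.3, constants $C$ and $O(\cdot)$ terms do not depend on $\varepsilon$, on $Q$ or on the strategy.

### 4.3 The premium over holding

A trader who never sells receives $h(w)\,p\,\xi(t)$, where
$$\xi(t)=\exp\big((T-t)(Q-\rho I+\theta(\Lambda^+-I))\big)\mathbf 1 .$$
Define
$$G(t,w,p)=U(t,w,p)-h(w)\,p\,\xi(t),\qquad \gamma(t,w)=\mathbf 1-\big(h'(w)I+\theta h(w)A\big)\xi(t).$$
The premium $G$ is nonnegative, convex and positively homogeneous in $p$.

**Lemma 4.2.** *For small $T$ and then small $\varepsilon$, the following hold.*

1. *$G(t,w,p)\le C\varepsilon|p|$ for $w\ge\bar w$, and $G(t,\bar w,p)=0$.*
2. *Let $(w_t,p_t)$ be the flow of any schedule from $(0,w_0,\pi_0)$. While $w_t\ge\bar w$, for all $\nu\ge0$,*
$$G\big(t,w_t,p_t(I+\nu A)\big)\le(1-\nu)^+\,G(t,w_t,p_t).$$
*In particular $G(t,w_t,p_t\Lambda^+)=0$.*

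The proof is in Appendix A. By part (2), it is optimal to stop selling after an up-tick, or after a down-tick at a rate of at least $1$. For slower rates we will need only the stated inequality.

### 4.4 Volume as the independent variable

Let $B=Q-(\rho+\theta)I-\Lambda^+$. For $t\in[0,T]$ and $x\in[0,\bar x]$ define
$$\phi(t,x)=e^{tB}\gamma(t,w_0-\varepsilon x),\qquad b(t)=e^{tB}\mathbf 1,\qquad A_t=e^{tB}Ae^{-tB},\qquad k(\nu)=\frac{1-\theta}{\max\{\nu,1\}}.$$
The first three functions are smooth, with derivatives bounded uniformly in $\varepsilon$. The entries of $b$ lie in $[1/C,1]$. Substituting the data gives

$$\pi_0\phi=\Phi+O(\varepsilon)\quad\text{in }C^2([0,T]\times[0,\bar x]).\tag{4.2}$$

**Definition 4.3.** A *plan* with endpoint $(s,z)\in[0,T]\times[0,\bar x]$ is a measurable map $(\tau,v):[0,z)\to[0,s]\times(0,\nu^{\max}]$ whose *idle time*
$$\sigma(x)=\tau(x)-\varepsilon\int_0^x\frac{dx'}{v(x')}$$
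is nonnegative and nondecreasing. The plan is *fast* if $v\ge1$.

A plan sells share $x$ at time $\tau(x)$ and at rate $v(x)$. Its state $\zeta$ and its value $F$ are defined by

$$\zeta'=-\varepsilon\,\zeta\big(A_\tau+k(v)I\big),\qquad \zeta(0)=\pi_0,\tag{4.3}$$

$$F(\tau,v)=\int_0^z\zeta\big(\phi(\tau,x)-f(v)b(\tau)\big)\,dx+\Psi(\zeta(z)),\qquad \Psi(\zeta)=\varepsilon^{-1}G(s,w_0-\varepsilon z,\zeta e^{sB}).$$

For every plan, $\zeta=\pi_0+O(\varepsilon)$ and $\zeta'=O(\varepsilon)$. The function $\Psi$ is convex and positively homogeneous on $\mathbb R_+^K$, and $0\le\Psi(\zeta)\le C|\zeta|$ by Lemma 4.2(1). Since $\pi_0$ has positive entries, $\Psi$ is Lipschitz with constant $C$ near $\pi_0$.

Schedules induce plans. Let $X(t)=\varepsilon^{-1}\int_0^t\alpha_u\,du$ and suppose that $z=X(s)\le\bar x$. Put
$$\tau(x)=\inf\{t:X(t)>x\},\qquad v(x)=\alpha_{\tau(x)} .$$
The map $\tau$ is right-continuous and sends Lebesgue measure on $[0,z)$ to $\varepsilon^{-1}\alpha_t\,dt$ on $[0,s]$. Hence $v>0$ outside a null set, on which we set $v=1$. The idle time $\sigma(x)$ is the measure of $\{t\le\tau(x):\alpha_t=0\}$, so $(\tau,v)$ is a plan.

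Write $G_0=\varepsilon^{-1}G(0,w_0,\pi_0)$.

**Lemma 4.4.**

1. *If a plan is induced by a schedule $\alpha$, then $G_0\le F(\tau,v)+e^T\Delta(\alpha)/\varepsilon$.*
2. *If a plan is fast, there are strategies whose rewards tend to $J^*-\varepsilon(G_0-F(\tau,v))$. In particular $F(\tau,v)\le G_0$.*

The proof is in Appendix A. The strategies in part (2) follow the plan with $\sigma$ replaced by a uniformly close step function. Before time $s$, they stop selling for good at the first up-tick or at the first down-tick that occurs while selling. If $\sigma$ is already a step function on an initial interval, it can be left unchanged there.

## 5 Counterexample II: The Cost of Regular Trading

### 5.1 A first estimate

The function $\Phi^*$ is nonincreasing, so it is positive on an initial interval. On this interval consider the fast plan
$$v=1,\qquad \tau(x)=(1-\varepsilon/T)\,t^\circ(x)+\varepsilon x,\qquad s=T.$$
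Lemma 4.4(2) and (4.2) give

$$G_0\ge\Pi(0)-C\varepsilon.\tag{5.1}$$

**Lemma 5.1.** *There is $\delta\in(0,e^{-T}\kappa/2]$, independent of $\varepsilon$, such that $\Delta(\alpha)\le\delta\varepsilon$ implies $x_2<X(3T/4)<x_3$.*

*Proof.* Let $s$ be the first time at which $X=\bar x$, or $s=T$ if there is none. For the plan induced on $[0,s]$ we have $\Psi=0$. Lemma 4.4(1), (4.2) and (5.1) yield

$$\int_0^{X(s)}\Phi(\tau(x),x)\,dx\ge\Pi(0)-C\varepsilon-e^T\delta.\tag{5.2}$$

Let $x'\in(x_2,x_3)$ satisfy $t^\circ(x')=3T/4$. If $X(3T/4)\le x_2$, each share in $(x_2,x')$ is sold no earlier than $3T/4$, or not at all. If $X(3T/4)\ge x_3$, each share in $(x',x_3)$ is sold no later than $3T/4$. By concavity, each such share contributes at most $\Phi(3T/4,x)$, and $0<\Phi(3T/4,x)<\Phi^*(x)$.

Every other share contributes at most $\Phi^*(x)$. In both cases the left side of (5.2) therefore falls short of $\Pi(0)$ by a positive constant that depends only on $\Phi$. This is impossible for small $\delta$ and $\varepsilon$. ∎

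### 5.2 Improving a schedule

The next proposition is the main step. Set
$$\mu=\tfrac12\min_{[0,T]\times[0,\bar x]}|\Phi_{tt}|,\qquad \ell=\tfrac12\min_{[0,x_3]}(t^\circ)',$$
and assume $\varepsilon\le\ell/4$.

**Proposition 5.2.** *Let $\Delta(\alpha)\le\delta\varepsilon$, and let $(\tau,v)$ be the plan induced by $\alpha$ on $[0,3T/4]$. There is a fast plan $(\tilde\tau,\tilde v)$ with the same endpoint such that*

$$\frac{e^T\Delta(\alpha)}{\varepsilon}\ \ge\ F(\tilde\tau,\tilde v)-F(\tau,v)\ \ge\ \int_0^{x_2}\Big(\frac\mu2(\tilde\tau-\tau)^2+\frac{\varepsilon\kappa}8\mathbf 1_{\{v<1\}}\Big)dx.\tag{5.3}$$

*On $[0,x_2)$, the functions $\tilde\tau$ and $\tilde v$ are Lipschitz with constant $C$, and*
$$\tilde\tau=t^\circ+O(\varepsilon),\qquad \tilde\tau'\ge\ell\ \text{ a.e.},\qquad 1<\tilde v\le C.$$

*Proof.* By Lemma 4.4, the first inequality in (5.3) holds for every fast plan. By Lemma 5.1, $z=X(3T/4)$ lies in $(x_2,x_3)$.

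*Step 1: the adjoint variable.* Let the column vector $y(z)$ be a subgradient of $\Psi$ at $\zeta(z)$. By homogeneity, $\Psi(\tilde\zeta)\ge\tilde\zeta y(z)$ for all $\tilde\zeta\in\mathbb R^K_+$, with equality at $\zeta(z)$. Solve backwards
$$y'=-\phi(\tau,x)+f(v)b(\tau)+\varepsilon\big(A_\tau+k(v)I\big)y .$$
Since $f\le1$, both $y$ and $y'$ are bounded by $C$. Define
$$H(t,\nu;x,\zeta,y)=\zeta\Big(\phi(t,x)-f(\nu)b(t)-\varepsilon\big(A_t+k(\nu)I\big)y\Big).$$

Let $(\tilde\tau,\tilde v)$ be any plan with the same endpoint, and let $\tilde\zeta$ be its state. Differentiating $\zeta y$ gives $F(\tau,v)=\pi_0y(0)$. Differentiating $\tilde\zeta y$ then gives

$$F(\tilde\tau,\tilde v)-F(\tau,v)\ge\int_0^z\Big(H(\tilde\tau,\tilde v;x,\tilde\zeta,y)-H(\tau,v;x,\tilde\zeta,y)\Big)dx.\tag{5.4}$$

For $x\le z$, Lemma 4.4(1), (4.2) and (5.1) also give
$$\zeta(x)y(x)=F(\tau,v)-\int_0^x\zeta\big(\phi-f(v)b\big)\,dx'\ \ge\ \Pi(x_3)-e^T\delta-C\varepsilon\ \ge\ \tfrac32\kappa-C\varepsilon .$$
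Thus $\pi_0y(x)\ge\frac54\kappa$ for small $\varepsilon$.

*Step 2: the best rate.* In this step and the next, $(x,\zeta,y)$ ranges over the set where $0\le x\le x_3$, $\|\zeta-\pi_0\|\le C\varepsilon$, $\|y\|\le C$ and $\pi_0y\ge\frac54\kappa$. On this set $\zeta y\ge\kappa$ and $1/C\le\zeta b(t)\le2$. The part of $H$ that depends on $\nu$ is
$$-\varepsilon\Big(\eta\,\nu^\varsigma\,\zeta b(t)+\frac{(1-\theta)\,\zeta y}{\max\{\nu,1\}}\Big).$$
Since $\theta\le\frac12$ and $\eta\,2^{\varsigma+1}=\kappa/8$, we obtain

$$H(t,2)-H(t,\nu)\ge\varepsilon\Big(\frac\kappa4-\frac\kappa8\Big)=\frac{\varepsilon\kappa}8\qquad\text{for }0<\nu\le1.\tag{5.5}$$

The maximum over $\nu>0$ is therefore attained in $(1,\infty)$, at the unique stationary point
$$\hat v(t,\zeta,y)=\Big(\frac{(1-\theta)\,\zeta y}{\varsigma\eta\,\zeta b(t)}\Big)^{1/(1+\varsigma)}.$$
We have $1<\hat v\le C$, so $\max\{\hat v,2\}<\nu^{\max}$ for small $\varepsilon$.

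*Step 3: the best time.* The maximized function has the form
$$\hat H(t;x,\zeta,y)=\zeta\phi(t,x)-\varepsilon R(t,\zeta,y),$$
where $R$ is smooth with derivatives bounded uniformly in $\varepsilon$. By (4.2), $\hat H=\Phi+O(\varepsilon)$ in $C^2$ with respect to $(t,x)$. Hence $\hat H_{tt}\le-\mu$, and $\hat H$ has a unique maximizer $\hat t(x,\zeta,y)=t^\circ(x)+O(\varepsilon)$, which lies in $(0,T)$. The implicit function theorem gives
$$\hat t_x=(t^\circ)'+O(\varepsilon),\qquad \hat t_\zeta=O(1),\qquad \hat t_y=O(\varepsilon).$$

Let $\tilde\zeta$ solve an equation of the form (4.3), and put $\hat\tau(x)=\hat t(x,\tilde\zeta(x),y(x))$. Since $\tilde\zeta'=O(\varepsilon)$ and $y'=O(1)$, this function is Lipschitz and

$$\ell\le\hat\tau'\le C\quad\text{a.e.}\tag{5.6}$$

*Step 4: the new plan.* We define it on three consecutive intervals.

* On $[0,x_2)$, take $\tilde\tau=\hat\tau$ and $\tilde v=\hat v(\tilde\tau,\tilde\zeta,y)$.
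* On $[x_2,x_4)$, take $\tilde\tau(x)=\hat\tau(x_2)+\varepsilon(x-x_2)$ and $\tilde v=\hat v(\tilde\tau,\tilde\zeta,y)$. Here $x_4$ is the first $x\ge x_2$ at which $\tau(x)$ is on or above this line, or $x_4=z$ if there is none.
* On $[x_4,z)$, take $\tilde\tau=\tau$. Take $\tilde v=v$ where $v\ge1$, and $\tilde v=2$ elsewhere.

On the first two intervals, (4.3) becomes a differential equation with Lipschitz right side, so the definition makes sense. On these intervals $\tilde\tau'\ge\varepsilon\ge\varepsilon/\tilde v$ and $0\le\tilde\tau\le\frac58T+O(\varepsilon)$. Any jump at $x_4$ is upward, and $\tilde v\ge v$ afterwards. So the idle time is nondecreasing, and $(\tilde\tau,\tilde v)$ is a fast plan with the stated regularity.

It remains to bound the integrand of (5.4). On the first interval it equals
$$\big(\hat H(\hat\tau)-\hat H(\tau)\big)+\big(\hat H(\tau)-H(\tau,v)\big).$$
By $\hat H_{tt}\le-\mu$ and (5.5), this is at least the integrand of (5.3). On the second interval, (5.6) gives $\tau\le\tilde\tau\le\hat\tau$, so concavity yields $\hat H(\tilde\tau)\ge\hat H(\tau)\ge H(\tau,v)$. On the third interval the integrand is nonnegative by (5.5). ∎

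### 5.3 Non-existence and the lower bound

We now fix $\varepsilon$. From here on, constants may depend on it.

**Proposition 5.3.** *Every schedule satisfies $\Delta(\alpha)>0$. There is $c>0$ such that $\Delta(\alpha)\ge cN^{-2}$ whenever $\alpha$ has total variation at most $N\ge1$ on $[0,T/2]$.*

*Proof.* We may assume $\Delta(\alpha)\le\delta\varepsilon$, so that (5.3) applies.

Suppose that $\Delta(\alpha)=0$. Then $v\ge1$ and $\tau=\tilde\tau$ almost everywhere on $[0,x_2)$. By right-continuity, $\tau=\tilde\tau$ on the whole interval. So $\tau$ is bi-Lipschitz there, with inverse $X$. It follows that $v=\varepsilon/\tau'\le\varepsilon/\ell<1$ almost everywhere, a contradiction.

Now let the variation be at most $N$. Partition $[0,T/2]$ into at most $2N+1$ intervals on each of which $\alpha$ oscillates by at most $\frac12$. The preimages under $\tau$ of these intervals and of $(T/2,T]$ partition $[0,x_1]$ into at most $2N+2$ intervals $\mathcal I$. There are three cases.

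* If $\alpha<1$ on the time interval, then $v<1$ almost everywhere on $\mathcal I$. The contribution of $\mathcal I$ to the integral in (5.3) is at least $c|\mathcal I|$.
* If $\alpha\ge\frac12$ on the time interval, then $\tau$ is $2\varepsilon$-Lipschitz on $\mathcal I$. Hence $\tilde\tau-\tau$ has slope at least $\ell/2$, and the contribution is at least $c|\mathcal I|^3$.
* If $\tau>T/2$ on $\mathcal I$, the contribution is at least $c|\mathcal I|$, because $\tilde\tau\le\frac38T+O(\varepsilon)\le\frac7{16}T$ on $[0,x_1]$.

Since $|\mathcal I|\le1$, the integral is at least $c\sum|\mathcal I|^3\ge c\,x_1^3(2N+2)^{-2}$. ∎

### 5.4 A matching upper bound

**Proposition 5.4.** *There is $C$ such that $J^*-J_N^*\le CN^{-2}$ for all $N\ge1$.*

*Proof.* Let $n\ge1$, and choose $\alpha$ with $\Delta(\alpha)\le\min\{\delta\varepsilon,n^{-2}\}$. By Lemma 4.4(1), the plan of Proposition 5.2 satisfies $F(\tilde\tau,\tilde v)\ge G_0-Cn^{-2}$.

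Divide $[0,x_2)$ into $n$ equal cells. On a cell with midpoint $x_*$, let $\bar\tau$ and $\bar v$ be the averages of $\tilde\tau$ and $\tilde v$, and put
$$v_n=\bar v,\qquad \tau_n(x)=\bar\tau+\varepsilon(x-x_*)/\bar v .$$
Keep $(\tilde\tau,\tilde v)$ on $[x_2,z)$. The number $\bar\tau$ is at distance at least $\ell x_2/(2n)$ from the values of $\tilde\tau$ at both ends of the cell, whereas $|\tau_n-\bar\tau|\le\varepsilon x_2/(2n)$. Hence $(\tau_n,v_n)$ is a fast plan whose idle time is constant on each cell. The difference $(\tau_n-\tilde\tau,v_n-\tilde v)$ is $O(1/n)$ and has mean zero on each cell.

Append the running integral in $F$ to $\zeta$ as an extra coordinate. The resulting row vector solves a linear equation $Z'=Z\,M(x,\tau,v)$, where $M$ is smooth for $v\ge1$. Let $E(x)$ be the transition matrix from $x$ to $z$ for the plan $(\tilde\tau,\tilde v)$. Variation of constants gives
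$$Z_n(z)-\tilde Z(z)=\int_0^{x_2}Z_n\big(M(x,\tau_n,v_n)-M(x,\tilde\tau,\tilde v)\big)E\,dx .$$
Expand $M$ to first order about $(\tilde\tau,\tilde v)$. The remainder is $O(n^{-2})$. The linear terms have uniformly Lipschitz coefficients, and these multiply functions of size $O(1/n)$ with mean zero on each cell. So each cell contributes $O(n^{-3})$. As $\Psi$ is Lipschitz, $F(\tau_n,v_n)\ge G_0-Cn^{-2}$.

Apply Lemma 4.4(2), leaving the idle time unchanged on $[0,x_2)$. This gives a strategy with reward at least $J^*-Cn^{-2}$. Shares beyond $x_2$ are sold after $T/2$, because $\tilde\tau(x_2-)=\frac58T+O(\varepsilon)>T/2$. On $[0,T/2]$ the strategy therefore consists of at most $n$ bursts, each at a constant rate of at most $C$. Its variation there is at most $2Cn$.

For $N\ge2C$, take $n=\lfloor N/(2C)\rfloor$. For smaller $N$, use the strategy that never sells and enlarge the constant. ∎

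*Proof of Theorem 2.2(2).* By (2.3) and Proposition 5.3, no strategy is optimal. With positive probability there is no tick before $T$, so a bound on the variation of a strategy applies to its initial schedule. Propositions 5.3 and 5.4 now give the two bounds. Returning to the original units changes only the constants. ∎

## 6 Consequences and Limitations

**Corollary 6.1.** *Consider the data of Section 4.*

1. *No strategy that also uses a random seed, independent of the market, attains $J^*$.*
2. *If $J(\boldsymbol\nu^n)\to J^*$, then no subsequence of the initial schedules converges in measure on $[0,T]$.*
3. *Change each $c_i^{\rm up}$ and $c_i^{\rm down}$ by at most $\chi$, where $\chi>0$ is small. If the new model has an optimal strategy, its initial schedule has total variation at least $c\chi^{-1/2}$ on $[0,T/2]$.*

*Proof.* For (1), condition on the seed. Every conditional reward is strictly less than $J^*$.

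For (2), Proposition 2.1 and dominated convergence show that $\Delta$ is continuous under convergence in measure. By (2.3), a limit would satisfy $\Delta=0$.

For (3), use the reference probability. On a path with $n$ ticks, the revenue and the derivatives of the likelihood with respect to $c_i^{\rm up},c_i^{\rm down}$ are bounded by $C^{n+1}$. Poisson variables have all exponential moments, so every reward changes by at most $C\chi$. An optimal strategy of the new model is thus $2C\chi$-optimal in the old one, and Proposition 5.3 applies. ∎

**Remark 6.2.** Part (2) bears on the candidate strategies of [9, Section 6]. In our examples, no numerical method can produce initial schedules that converge in measure and strategies that are asymptotically optimal, even if its value functions converge. The computations in [9] use a common liquidity parameter, so they fall under Theorem 2.2(1).

**Remark 6.3.** If $Y$ were observed, the state after a tick would not depend on the selling rate. The analogue of (2.2) would then be concave in $\nu$ for all $a_1,\dots,a_K$. The loss of concavity is caused by filtering alone.

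**Remark 6.4.** Theorem 2.2(2) asserts failure for suitable data, not for all data. The construction uses equal baseline intensities of down-ticks; for nearby unequal intensities we prove only Corollary 6.1(3). It also uses a large retained position, and we do not know whether non-existence can occur with $h\equiv0$. The constants have not been optimized, and we make no claim about the size of the effect in calibrated models.

## Appendix A: Proofs for Section 4

*Proof of Lemma 4.2.* Start at time $t$ with price $1$, inventory $w$ and belief $\pi$. Write $\xi_{Y_u}$ for the entry of $\xi$ belonging to the state $Y_u$. By the equation for $\xi$, the process $e^{-\rho(u-t)}S_uh(W_u)\xi_{Y_u}(u)$ has drift $e^{-\rho(u-t)}S_u\nu_u(\gamma_{Y_u}(u,W_u)-1)$. The intensities are bounded, so its local martingale part is a martingale. The reward of a strategy therefore exceeds $h(w)\pi\xi(t)$ by

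$$\mathbb E\int_t^Te^{-\rho(u-t)}S_u\nu_u\big(\gamma_{Y_u}(u,W_u)-f(\nu_u)\big)\,du.\tag{A.1}$$

By conditioning, $\gamma_{Y_u}$ may be replaced by $\pi_u\gamma$.

(1) For $w\le\bar w$ we have $h'=1$. Hence, for small $T$ and $\varepsilon$,
$$\gamma_i\le1-e^{-\rho T}(1+\omega a_i)+O(\varepsilon)<0 .$$
Thus $G(t,\bar w,p)=0$. At most $\varepsilon\bar x$ shares lie above $\bar w$. Since $\gamma_i\le1$ and $\mathbb E\sup_uS_u\le C$, formula (A.1) gives $G\le C\varepsilon|p|$.

(2) Updating a belief $\pi$ by $I+\nu A$ changes the mean $\pi a$ to

$$\pi a+\frac{\nu\operatorname{Var}_\pi(a)}{1+\nu\,\pi a}.\tag{A.2}$$

This is nondecreasing in $\nu$. An up-tick corresponds to $\nu=1$, so no tick decreases $\pi_ua$.

Between ticks the filter moves with speed at most $L_0(1+\nu_u)$, where $L_0$ depends only on $a$. Assume $\varepsilon\le T$. While $W\ge\bar w$, the total continuous displacement of the filter is then at most $L_0(T+\varepsilon\bar x)\le2L_0T$. In particular, $p_t/|p_t|$ is within $2L_0T$ of $\pi_0$.

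Let $\nu\ge1$, and start any strategy from the belief proportional to $p_t(I+\nu A)$. At $\pi=\pi_0$ and $\nu=1$, expression (A.2) equals $a^+$. The preceding observations therefore give $\pi_ua\ge a^+-LT$ for as long as $W_u\ge\bar w$, with $L$ depending only on $a$. During this period
$$\pi_u\gamma(u,W_u)\le1-e^{-\rho T}\big(h_0+\omega a^+-\omega LT\big)+O(\varepsilon).$$
By Lemma 4.1(1), $h_0+\omega a^+\to1+\rho/\bar\lambda$ as $T\to0$. So the right side is negative for small $T$ and then small $\varepsilon$. Below $\bar w$, all entries of $\gamma$ are negative. Thus (A.1) is nonpositive for every strategy, and $G(t,w_t,p_t(I+\nu A))=0$.

For $\nu<1$, apply convexity to $p_t(I+\nu A)=(1-\nu)p_t+\nu\,p_t(I+A)$. ∎

*Proof of Lemma 4.4.* (1) By Proposition 2.1, $U$ is the value function of a deterministic problem with running reward $r$. Hence
$$D(t)=J^*-U(t,w_t,p_t)-\int_0^tr(u,w_u,p_u,\alpha_u)\,du$$
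is continuous and nondecreasing, with $D(0)=0$ and $D(T)=\Delta(\alpha)$. From (2.1),
$$\frac d{dt}\big(h\,p\,\xi\big)=-\alpha h'\,p\,\xi-h\,p\big((1+\theta)\Lambda^++(1-\theta)I+\alpha A\big)\xi .$$
Therefore $\Gamma(t)=G(t,w_t,p_t)$ satisfies $d\Gamma=-dD-\bar r\,dt$, where
$$\bar r=\alpha\,p\big(\gamma-f(\alpha)\mathbf 1\big)+(1+\theta)G(t,w,p\Lambda^+)+(1-\theta)G\big(t,w,p(I+\alpha A)\big).$$

On $[0,s]$, Lemma 4.2(2) bounds the last two terms together by $(1-\theta)(1-\alpha)^+\Gamma$. Introduce the integrating factor
$$m_t=\exp\Big((1-\theta)\int_0^t(1-\alpha_u)^+du\Big)\in[1,e^T].$$
Integrating $d(m\Gamma)$ gives

$$\Gamma(0)\le\int_0^s\alpha_t\,m_tp_t\big(\gamma(t,w_t)-f(\alpha_t)\mathbf 1\big)dt+G(s,w_s,m_sp_s)+e^T\Delta(\alpha).\tag{A.3}$$

Since $\dot p=p(B-(1-\theta)I-\alpha A)$, the vector $q_t=m_tp_te^{-tB}$ solves
$$\dot q_t=-\alpha_t\,q_t\big(A_t+k(\alpha_t)I\big).$$
Substituting $t=\tau(x)$ gives $q_{\tau(x)}=\zeta(x)$ and $q_s=\zeta(z)$. The same substitution turns the first two terms on the right of (A.3) into $\varepsilon F(\tau,v)$.

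(2) Suppose first that $\sigma$ takes finitely many values. On each interval where $\sigma$ is constant, $\tau$ is bi-Lipschitz with derivative $\varepsilon/v$. Set $\alpha=v\circ\tau^{-1}$ on the images of these intervals, and $\alpha=0$ elsewhere. This schedule takes values in $\{0\}\cup[1,\nu^{\max}]$ and induces the plan up to a null set.

Follow $\alpha$ on $[0,s]$, and stop selling for good after the first up-tick or the first down-tick at which $\alpha_t\ge1$. Let
$$\bar p_t^{\,i}=\mathbb E\big(e^{-\rho t}S_t\mathbf 1_{\{Y_t=e_i,\ \text{not stopped by }t\}}\big).$$
When $\alpha_t=0$, a down-tick only multiplies the price by $1-\theta$, so $\dot{\bar p}=\bar pB$. When $\alpha_t\ge1$, we have $\dot{\bar p}=\bar p(B-(1-\theta)I-\alpha_tA)$. Hence $\bar p_t=m_tp_t$.

If selling has not stopped by time $s$, continue with a nearly optimal strategy for $U(s,w_s,\bar p_s)$. By (A.1), the premium over holding is then arbitrarily close to the sum of the first two terms on the right of (A.3), which is $\varepsilon F(\tau,v)$.

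For a general fast plan, replace $\sigma$ by $\sigma_j=\lfloor j\sigma\rfloor/j$ and keep $v$. These are fast plans with the same endpoint. Their selling times converge uniformly to $\tau$, so their values converge to $F(\tau,v)$. If $\sigma$ is already a step function on $[0,x']$, use $\max\{\sigma_j(x),\sigma(x\wedge x')\}$ instead. This leaves the plan unchanged on $[0,x']$. ∎
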